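\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{On Exact Almost Sure Last-Iterate Rates of Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth convex functions, the best almost sure rate for the last iterate of stochastic gradient descent (SGD) is known to have exponent $1/3$ under a second moment condition on the noise, and exponent $1/2$ under sub-Gaussian noise. We give a necessary and sufficient condition for a regular rate to be attainable with deterministic step sizes when the noise has $q$ moments, for every $q>1$. The condition is the same for SGD, the stochastic heavy-ball method (SHB), and the stochastic Nesterov method (SNAG), and it covers smooth, H\"older smooth, and Lipschitz objectives. For smooth objectives and $q<4$, the rate $t^{-2(q-1)/(3q)}(\log t)^b$ is attainable if and only if $b>2/(3q)$. Four moments are necessary and sufficient for the exponent $1/2$. With four moments and a bounded set of minimizers, the optimal rate is exactly $\sqrt{\log t/t}$, which is faster than the rates previously known even for sub-Gaussian noise. Without boundedness this rate is unattainable. For Lipschitz objectives with finite variance, we improve the known rate $t^{-1/4}(\log t)^{1/2+\eps}$ to $t^{-1/4}(\log t)^{1/4+\eps}$ and show that $\eps$ cannot be removed.
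\end{abstract}

\section{Introduction}

Most large learning problems are solved by stochastic gradient descent (SGD) \citep{robbins1951} or by one of its momentum variants, the stochastic heavy-ball method (SHB) \citep{polyak1964} and the stochastic Nesterov accelerated gradient method (SNAG) \citep{nesterov1983}. Typically the method is run once and its current iterate is returned. The guarantee that describes this use is an almost sure rate for the last iterate.

\citet{liu2022} proved such a guarantee for all three methods. For smooth convex $f$ and noise with two moments, they obtained $f(x_t)-f^*=O(t^{-1/3+\eps})$ almost surely. They asked whether the gap to the rate $t^{-1/2}$, which is optimal in expectation \citep{agarwal2012}, can be closed, and what the sharpest rates are.

In this paper we determine the attainable rates exactly, including all logarithmic factors. The answer depends on the number of moments of the noise, the smoothness of $f$, and whether the set of minimizers is bounded. It does not depend on the momentum parameter.

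\subsection{Related work}

For smooth convex functions, \citet{sebbouh2021} obtained almost sure rates close to $t^{-1/2}$ for averaged SGD, and for SHB with a momentum parameter tending to one. Last-iterate rates for a fixed momentum parameter are due to \citet{liu2022,liu2024}. H\"older continuous gradients were treated by \citet{lei2018} for SGD and by \citet{hudiani2025} for SHB. The exponents in these last four papers do not exceed $1/3$.

Two recent papers are closest to ours. \citet{ou2026} study SGD under a second moment condition. They prove the almost sure rates $t^{-1/3}(\log t)^{1/3+\eps}$ for smooth objectives and $t^{-1/4}(\log t)^{1/2+\eps}$ for nonsmooth ones. They also rule out $t^{-1/3}(\log t)^{-\eps}$ and $t^{-1/4}(\log t)^{-\eps}$, respectively, and leave the logarithmic corrections open. Their setting includes projections, Hilbert spaces, and predictable random step sizes, which we do not consider. \citet{li2026} study SGD on smooth convex objectives with sub-Gaussian noise. They show that a time-uniform high-probability bound $h(t)/\sqrt t$, with constants uniform over the problem class, is achievable if and only if $\sum_j h(2^j)^{-2}<\infty$. This yields almost sure rates that approach $\sqrt{\log t/t}$ without reaching it. Their lower bound does not apply to almost sure rates, whose constants may depend on the problem and on the trajectory.

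Changing the algorithm changes the answer. \citet{peng2026} show that clipped SGD has the optimal time-uniform exponent $2(q-1)/(3q-1)$ for $q\in(1,2]$. They also report an anonymous manuscript, which we have not seen, that excludes almost sure exponents above $1/3$ for unclipped SGD with finite variance.

Several tools used below come from earlier work. The change of variables that removes momentum is standard \citep{ghadimi2015,liu2022}. Our potential function uses the moving comparator of \citet{zamani2025} and \citet{liuzhou2024}. Weighting by the remaining time, so that the confidence term enters additively, is due to \citet{li2026}, and a positive offset in these weights appears in \citet{peng2026}. Separating small from large increments goes back to \citet{fuk1971}. Precedents for the lower bounds are given in Section~\ref{sec:lower}.

\subsection{Contributions}

The main result is Theorem~\ref{thm:main}, which characterizes the attainable rates. Table~\ref{tab:results} compares some of its special cases with earlier bounds. The following consequences are, to our knowledge, new.

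\begin{itemize}
\item For smooth convex functions and noise with $q>1$ moments, the optimal exponent is $\min\{\frac12,\frac{2(q-1)}{3q}\}$. Thus every $q>2$ improves on $1/3$, and $q=4$ already gives every rate available under Gaussian noise.
\item If $q\ge4$ and the set of minimizers is bounded, the step size $1/\sqrt{t\log t}$ attains the rate $\sqrt{\log t/t}$, and no deterministic step size does better. This step size is not square summable.
\item For $q=2$, we settle the logarithmic corrections left open by \citet{ou2026}, for unconstrained problems and deterministic step sizes. Their smooth bound has the right power of $\log t$, while the power in their nonsmooth bound can be halved.
\item All upper and lower bounds hold for SGD, SHB, and SNAG with any fixed momentum parameter, and for every H\"older exponent of the gradient.
\end{itemize}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
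\begin{tabular}{|l||l|l|}
\hline
\textbf{Setting} & \textbf{Earlier rate for SGD} & \textbf{SGD, SHB, SNAG (Corollary~\ref{cor:logs})}\\
\hline
smooth, $q=2$ & $t^{-1/3}(\log t)^{1/3+\eps}$ $^\dagger$ & $t^{-1/3}(\log t)^b$ iff $b>\frac13$\\
smooth, $1<q<4$ & as above, if $q\ge2$ & $t^{-2(q-1)/(3q)}(\log t)^b$ iff $b>\frac2{3q}$\\
smooth, $q\ge4$ & $t^{-1/2}(\log t)^{1/2+\eps}$ $^\ddagger$ & $t^{-1/2}(\log t)^b$ iff $b>\frac12$\\
\quad with bounded minimizer set & as above $^\ddagger$ & $t^{-1/2}(\log t)^b$ iff $b\ge\frac12$\\
Lipschitz, $q=2$ & $t^{-1/4}(\log t)^{1/2+\eps}$ $^\dagger$ & $t^{-1/4}(\log t)^b$ iff $b>\frac14$\\
\hline
\end{tabular}
\caption{Attainable almost sure last-iterate rates on convex functions. $^\dagger$\citet{ou2026}. $^\ddagger$\citet{li2026}, for sub-Gaussian noise only.}\label{tab:results}
\end{table}

\subsection{Problem statement and assumptions}

The problem is to minimize $f:\Real^d\to\Real$. Write $f^*$ for the minimum, $X_*$ for the set of minimizers, and $F=f-f^*$. Two parameters $\gamma\in[0,1]$ and $q\in(1,\infty)$ are fixed throughout.

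\begin{assumption}[Convexity and $\gamma$-smoothness]\label{as:f}
The function $f$ is convex, $X_*\neq\emptyset$, and there is $L>0$ such that
\[
f(y)\le f(x)+\inner{G,y-x}+L\big(\norm{y-x}^{1+\gamma}+\norm{y-x}^2\big)
\]
for all $x,y\in\Real^d$ and $G\in\partial f(x)$.
\end{assumption}

The case $\gamma=1$ is the usual smoothness assumption. The case $\gamma\in(0,1)$ includes $\gamma$-H\"older gradients, and $\gamma=0$ includes Lipschitz functions.

Let $\{\mathcal F_t\}$ be a filtration, and write $\E_t$ and $\Prob_t$ for conditioning on $\mathcal F_t$. The iterate $x_t$ is $\mathcal F_t$-measurable, the stochastic gradient $g_t$ is $\mathcal F_{t+1}$-measurable, and $x_1$ is deterministic.

\begin{assumption}[$q$-th moment condition]\label{as:g}
We have $G_t:=\E_t g_t\in\partial f(x_t)$, and there is $\sigma>0$ such that
\[
\E_t\norm{g_t}^q\le\sigma^q\,(1+F(x_t))^{q/2}\quad\text{for all }t.
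\]
\end{assumption}

\begin{remark}
For smooth $f$, the quantity $\norm{\nabla f}^2$ is at most a constant times $F$. Hence, for $\gamma=1$ and $q=2$, Assumption~\ref{as:g} is equivalent to the ABC condition $\E_t\norm{g_t}^2\le AF(x_t)+B\norm{\nabla f(x_t)}^2+C$ of \citet{khaled2020}, which is the one used by \citet{liu2022}.
\end{remark}

An \emph{instance} consists of $d$, $f$, $x_1$, and stochastic gradients satisfying both assumptions. Given deterministic step sizes $\alpha_t>0$ and a fixed $\beta\in[0,1)$, the methods are
\begin{align*}
\text{SHB:}&\quad x_{t+1}=x_t-\alpha_tg_t+\beta(x_t-x_{t-1}),\\
\text{SNAG:}&\quad \tilde x_{t+1}=x_t-\alpha_tg_t,\qquad x_{t+1}=\tilde x_{t+1}+\beta(\tilde x_{t+1}-\tilde x_t),
\end{align*}
with $x_0=\tilde x_0=\tilde x_1=x_1$. SGD is the case $\beta=0$. Every statement below applies to each of these methods. Constants in almost sure $O(\cdot)$ bounds may depend on the instance and the trajectory.

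We call a positive sequence $\{u_t\}$ \emph{regular with exponent $\rho$} if for each $\delta>0$ there is $C$ such that
\begin{equation}\label{eq:regular}
C^{-1}(T/t)^{\rho-\delta}\le u_t/u_T\le C(T/t)^{\rho+\delta},\qquad 1\le t\le T.
\end{equation}
A \emph{rate} is a regular sequence with positive exponent. Examples are all sequences $\Theta(t^{-\rho}(\log t)^b(\log\log t)^{b'})$ with $\rho>0$, and all regularly varying sequences of negative index. Such formulas are meant for large $t$. It follows from \eqref{eq:regular} that $u_t=t^{-\rho+o(1)}$ and that $u_t=\Theta(u_T)$ uniformly for $T/2\le t\le T$. If $\rho<1$, then $\sum_{t\le T}u_t=\Theta(Tu_T)$. If $\rho>0$, then $u_t$ is within a constant factor of the nonincreasing sequence $\sup_{T\ge t}u_T$.

\section{Lemmas on stability and last-iterate estimates}

We use three classical facts about martingales (see, e.g., \citealp{williams1991}).

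\begin{proposition}\label{prop:mart}
Let $\{Y_t\}$ be nonnegative, integrable, and adapted, with $\E_tY_{t+1}\le(1+c_t)Y_t$ for deterministic $c_t\ge0$.
\begin{enumerate}
\item If $\sum_tc_t<\infty$, then $Y_t$ converges almost surely to a finite limit.
\item If all $c_t=0$, then $\Prob(\sup_tY_t\ge u)\le\E Y_1/u$ for $u>0$.
\end{enumerate}
Moreover, if $A_t\in\mathcal F_{t+1}$ and $\sum_t\Prob_t(A_t)=\infty$ almost surely, then almost surely infinitely many $A_t$ occur.
\end{proposition}

The three methods have a common form. For SHB let $\nu=\beta$ and $e_t=-\frac{\beta}{1-\beta}(x_t-x_{t-1})$. For SNAG let $\nu=\beta^2$ and $e_t=-\frac{\beta^2}{1-\beta}(\tilde x_t-\tilde x_{t-1})$. Put $a_t=\alpha_t/(1-\beta)$ and $z_t=x_t-e_t$. Substitution gives
\begin{equation}\label{eq:ze}
x_t=z_t+e_t,\qquad z_{t+1}=z_t-a_tg_t,\qquad e_{t+1}=\beta e_t+\nu a_tg_t,\qquad e_1=0.
\end{equation}
Only \eqref{eq:ze} and $0\le\nu\le\beta<1$ are used from now on. By convexity of the squared norm,
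\begin{equation}\label{eq:e}
\norm{\beta e+\nu h}^2\le\beta\norm e^2+\frac{\norm h^2}{1-\beta}\qquad\text{for all }e,h\in\Real^d.
\end{equation}

The first lemma shows that the iterates stay bounded. Its second part does not need square summable step sizes.

\begin{lemma}\label{lem:bounded}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold.
\begin{enumerate}
\item If $\sum_ta_t^{\min\{q,2\}}<\infty$, then $\norm{z_t-x_*}^2+\norm{e_t}^2$ converges almost surely for each $x_*\in X_*$.
\item If $\sum_ta_t^q<\infty$ and $X_*$ is bounded, then $\{z_t\}$ and $\{e_t\}$ are almost surely bounded.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:bounded} contains the proof. The next lemma is deterministic. It provides a potential, tailored to a target time $T$ and a target accuracy $\ell$, that controls $F(x_T)$.

\begin{lemma}\label{lem:energy}
Let Assumption~\ref{as:f} hold and let $G_t\in\partial f(x_t)$. Fix $n<T$ and $\ell\in(0,1]$. Put $s=\ell^{1/(1+\gamma)}$ and
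\[
\tau_T=s^2/\ell\in[\ell,1],\qquad \tau_t=\tau_T+\sum_{i=t}^{T-1}a_i .
\]
Suppose $a_t\le(1-\beta)\min\{\tau_T/2,\,1/(16L)\}$ for $n\le t<T$. Let $y_n$ be the projection of $z_n$ onto $X_*$, and define
\[
w_t=\frac{z_t-y_t}{\tau_t},\qquad y_{t+1}=y_t+a_tw_t,\qquad
\Phi_t=F(y_t)+\frac{\norm{z_t-y_t}^2+\norm{e_t}^2}{2\tau_t}.
\]
Then, with $\kappa=2(1+L^2)/(1-\beta)$ and for $n\le t<T$,
\begin{equation}\label{eq:energy}
\Phi_{t+1}-\Phi_t\le-\frac{a_t}2\norm{w_t}^2-a_t\inner{g_t-G_t,w_t}+\frac{\kappa a_t^2(1+\norm{g_t}^2)}{\tau_t}.
\end{equation}
Moreover, $\Phi_T\le\ell$ implies $F(x_T)\le(2+16L)\ell$.
\end{lemma}

This is proved in Appendix~\ref{app:energy}. The third lemma is the main step of the upper bound. It says that a bounded trajectory can have a large error at a late time only if one individual recent step was large.

\begin{lemma}\label{lem:window}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold, let $\{a_t\}$ be regular with exponent $p\in(0,1)$, and let $M>0$. There are constants $K,\eps>0$ with the following property. Let $\ell_T\to0$ be any positive deterministic sequence such that
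\begin{equation}\label{eq:levels}
\ell_T\ge Ka_T\log T\ \text{ for large }T,\qquad a_T^q\,\ell_T^{-q/(1+\gamma)}=O(1/T).
\end{equation}
Then almost surely, for all sufficiently large $T$ and $n=\lceil T/2\rceil$, the conditions
\begin{equation}\label{eq:good}
\begin{gathered}
\max_{n\le t<T}F(x_t)\le M,\qquad \max_{n\le t<T}a_t\norm{g_t}\le\eps\,\ell_T^{1/(1+\gamma)},\\
\dist(z_n,X_*)^2+\norm{e_n}^2\le\eps\,Ta_T\ell_T
\end{gathered}
\end{equation}
imply $F(x_T)\le(2+16L)\ell_T$.
\end{lemma}

The proof, in Appendix~\ref{app:window}, splits the increments of $\Phi_t$ at a threshold that is polynomially smaller than $\ell_T$. Increments below the threshold concentrate as they would under Gaussian noise. Except with probability $T^{-2}$, only a bounded number exceed it. This is why heavy tails cost no additional logarithm.

\section{Almost sure last-iterate rate analysis for stochastic gradient methods}

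This section gives sufficient conditions and then necessary conditions for a step size to yield a given rate $\{r_t\}$. We write
\[
s_t=r_t^{1/(1+\gamma)},\qquad \rho_q=\frac{1+\gamma}{2+\gamma}\Big(1-\frac1q\Big).
\]

\subsection{Upper bounds for regular step sizes}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:g} hold. Let $\{\alpha_t\}$ be regular with exponent in $(0,1)$, and let $\{r_t\}$ be a rate such that
\begin{equation}\label{eq:three}
\frac1{t\alpha_t}=O(r_t),\qquad \alpha_t\log t=O(r_t),\qquad \sum_{t=1}^\infty\Big(\frac{\alpha_t}{s_t}\Big)^q<\infty .
\end{equation}
Suppose that $\sum_t\alpha_t^2<\infty$ or that $X_*$ is bounded. Then the following hold almost surely for SGD, SHB, and SNAG.
\begin{enumerate}
\item $f(x_t)-f^*=O(r_t)$.
\item If $\alpha_t\log t=o(r_t)$, then $f(x_t)-f^*=o(r_t)$.
\item If $\sum_t\alpha_t^2<\infty$, then $x_t$ converges to a point of $X_*$.
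\end{enumerate}
\end{theorem}

\begin{proof}
The last condition in \eqref{eq:three} gives $\sum_ta_t^q<\infty$. Thus one part of Lemma~\ref{lem:bounded} applies, and $z_t$, $e_t$, and $F(x_t)$ are almost surely bounded. For each integer $M$, Assumption~\ref{as:g} gives
\[
\E\sum_t\ind\{F(x_t)\le M\}\Big(\frac{a_t\norm{g_t}}{s_t}\Big)^q\le\sigma^q(1+M)^{q/2}\sum_t\Big(\frac{a_t}{s_t}\Big)^q<\infty .
\]
Consequently
\begin{equation}\label{eq:nojump}
a_t\norm{g_t}=o(s_t)\quad\text{almost surely},
\end{equation}
and $e_t\to0$ by \eqref{eq:ze}. The terms of the series in \eqref{eq:three} are comparable on $[T/2,T]$, so $(a_T/s_T)^q=O(1/T)$.

Apply Lemma~\ref{lem:window} with every integer $M\ge1$ and every sequence of the form $\ell_T=Nr_T$ or $\ell_T=r_T/N$, with $N\ge1$ an integer, that satisfies \eqref{eq:levels}. There are countably many choices. Fix a trajectory outside all the exceptional sets, and an integer $M\ge\sup_tF(x_t)$. By \eqref{eq:nojump}, the first two conditions in \eqref{eq:good} hold eventually for each of these sequences.

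1. By \eqref{eq:three}, both $Ta_Tr_T$ and $r_T/(a_T\log T)$ are bounded away from zero. If $N$ is large enough, $\ell_T=Nr_T$ therefore satisfies \eqref{eq:levels} and the last condition in \eqref{eq:good}. Hence $F(x_T)\le(2+16L)Nr_T$ eventually.

2. The sequence $x_t$ is bounded and $F(x_t)\to0$, so all its cluster points lie in $X_*$. Thus $\dist(z_n,X_*)^2+\norm{e_n}^2\to0$. Now $\ell_T=r_T/N$ satisfies \eqref{eq:levels}, and eventually \eqref{eq:good}, for every $N$. Hence $\limsup_TF(x_T)/r_T\le(2+16L)/N$ for every $N$.

3. By Lemma~\ref{lem:bounded} and $e_t\to0$, almost surely $\norm{x_t-x_*}$ converges for all $x_*$ in a countable dense subset of $X_*$, and hence for all $x_*\in X_*$. Take for $x_*$ a cluster point of $\{x_t\}$.
\end{proof}

\begin{remark}
With $\gamma=1$, $q=2$, and $\alpha_t=\Theta(t^{-2/3-\eps})$, Theorem~\ref{thm:upper} recovers the convex last-iterate theorem of \citet{liu2022}, with $o$ in place of $O$. With $\gamma=1$, $q=4$, and $\alpha_t=\Theta(t^{-1/2-\eps})$, it gives $o(t^{-1/2+\eps})$.
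\end{remark}

\begin{remark}\label{rem:iid}
Suppose in addition that $g_t=g(x_t;\xi_t)$ with i.i.d.\ $\xi_t$, and that $\sup_{\norm x\le R}\norm{g(x;\xi)}$ has a finite $q$-th moment for each $R$. Then $\norm{g_t}=o(t^{1/q})$ almost surely on bounded trajectories, by the Borel--Cantelli lemma. The series condition in \eqref{eq:three} can then be weakened to $(\alpha_t/s_t)^q=O(1/t)$, because this still gives $\sum_ta_t^q<\infty$ and \eqref{eq:nojump}. On this smaller class, if $\rho_q<1/2$, the step size $t^{\rho_q-1}$ gives the rate $o(t^{-\rho_q})$ with no logarithm.
\end{remark}

\subsection{Lower bounds for arbitrary step sizes}\label{sec:lower}

We now drop all regularity and monotonicity requirements on the step size. Put
\[
S_T=\sum_{t<T}a_t,\qquad V_T=\sum_{t<T}a_t^2 .
\]
The first two parts of the next theorem use rare large shocks and increasingly flat regions. These are also the two mechanisms of \citet{ou2026}; see \citet{sadiev2023} and \citet{siegel2023} for related constructions. We fit both to the given step size, so that no logarithm is lost. The last two parts are almost sure counterparts of estimates that \citet{li2026} prove for class-uniform bounds, and the use of independent Gaussian blocks in part~3 also appears there.

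\begin{theorem}\label{thm:lower}
Let $\{\alpha_t\}$ be any positive deterministic sequence, and let $\{r_t\}$ be a rate with exponent $\rho$. Suppose that $f(x_t)-f^*=O(r_t)$ almost surely on every instance with bounded $X_*$. Then:
\begin{enumerate}
\item $\sum_t(a_t/s_t)^q<\infty$.
\item $1/r_T=O(S_T)$ and $\rho\le\rho_q$.
\item $S_T\log S_T=O(Tr_T)$.
\item If the bound also holds on every instance with unbounded $X_*$, then $1+V_T=O(r_TS_T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $r_t$ is nonincreasing. We will use the convex function
\begin{equation}\label{eq:psi}
\psi(u)=0\ \ (u\le0),\qquad \psi(u)=u^2/2\ \ (0\le u\le1),\qquad \psi(u)=u-\tfrac12\ \ (u\ge1),
\end{equation}
whose derivative $\psi'(u)=\min\{1,u_+\}$ is $1$-Lipschitz.

1. Suppose the series diverges. Put $u_t=\min\{1,(a_t/s_t)^q\}$, $K_t=(1+\sum_{i\le t}u_i)^{1/q}$, and $\pi_t=u_t/K_t^q$. Then $K_t\to\infty$, and $\sum_t\pi_t=\infty$ by the Abel--Dini theorem. Take $f(x)=|x|^{1+\gamma}/(1+\gamma)$ on $\Real$, with $f'(0):=0$, and $g_t=f'(x_t)+\zeta_t$. The $\zeta_t$ are independent, take each of the values $\pm\pi_t^{-1/q}$ with probability $\pi_t/2$, and vanish otherwise. Since $\E\zeta_t=0$, $\E|\zeta_t|^q=1$, and $|f'|^2\le2(1+f)$, this is an instance.

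By \eqref{eq:ze}, $x_{t+1}+(1-\nu)a_t\zeta_t$ is $\mathcal F_t$-measurable. Also $a_t\pi_t^{-1/q}\ge K_ts_t$. So at least one of the two nonzero values of $\zeta_t$ gives $|x_{t+1}|\ge(1-\nu)K_ts_t$. By the last assertion of Proposition~\ref{prop:mart}, this inequality holds infinitely often almost surely. Hence $\limsup_tF(x_t)/r_t=\infty$, a contradiction.

2. By part 1, $a_t\to0$. Let $\bar a=\max_ta_t$ and $\vartheta=(1+\beta)/2$, and choose $\mu\in(0,1]$ with $\mu\bar a\le(1-\vartheta)(1-\beta/\vartheta)$. Suppose that $\liminf_Tr_TS_T=0$. With $d_k=2^{-k}$, we can then choose $T_1<T_2<\cdots$ so that the numbers $\eps_k=kr_{T_k}/d_k^2$ satisfy
\[
\eps_1\le\mu/2,\qquad \eps_{k+1}\le\eps_k/2,\qquad \eps_kS_{T_k}\le d_k/4 .
\]
The function $f(x)=\sum_{k\ge1}\eps_k\psi(|x|-d_k)$ is convex, smooth, and Lipschitz, and $X_*=\{0\}$. Use exact gradients and $x_1=2$.

Fix $k$. Separating the terms with index below $k$ from the rest gives
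\[
f'(x)\le\mu(x-2d_k)_++2\eps_k\qquad\text{for all }x\in\Real .
\]
By \eqref{eq:ze}, $x_t-x_{t+1}=\sum_{i\le t}c_{t-i}a_if'(x_i)$, where $c_0=1-\nu$ and $c_j=\nu(1-\beta)\beta^{j-1}$ for $j\ge1$. These weights satisfy $0\le c_j\le\beta^j$ and $\sum_jc_j=1$. Define
\[
D_t=x_t-2d_k+2\eps_k\sum_{j<t}\sum_{i\le j}c_{j-i}a_i .
\]
Then $D_1>0$, $\;x_t-2d_k\le D_t\le x_t-2d_k+2\eps_kS_t$, and
\[
D_t-D_{t+1}\le\mu\bar a\sum_{i\le t}\beta^{t-i}(D_i)_+ .
\]
If $D_{i+1}\ge\vartheta D_i$ for all $i<t$, then $0<D_i\le\vartheta^{-(t-i)}D_t$ for $i\le t$. The right side is then at most $\mu\bar aD_t/(1-\beta/\vartheta)\le(1-\vartheta)D_t$, so $D_{t+1}\ge\vartheta D_t$. By induction, $D_t>0$ for all $t$. It follows that $x_{T_k}\ge2d_k-2\eps_kS_{T_k}\ge3d_k/2$ and
\[
F(x_{T_k})\ge\eps_k\psi(d_k/2)=kr_{T_k}/8 .
\]
This holds for every $k$, a contradiction. Thus $1/r_T=O(S_T)$.

H\"older's inequality and part 1 now give
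\[
T^{\rho+o(1)}=\frac1{r_T}\le C\Big(\sum_{t<T}s_t^{q/(q-1)}\Big)^{1-1/q}\le T^{(1-\frac1q-\frac{\rho}{1+\gamma})_++o(1)} .
\]
Since $\rho>0$, we get $\rho+\rho/(1+\gamma)\le1-1/q$, that is, $\rho\le\rho_q$. In particular $\rho<1$.

3. Take $f(x)=x^2/2$ and $g_t=x_t+\zeta_t$ with independent standard Gaussian $\zeta_t$. By hypothesis, $x_t=O(\sqrt{r_t})$ almost surely. Eliminating $e_t$ and $g_t$ from \eqref{eq:ze} gives
\[
(1-\nu)z_{t+1}=(\beta-\nu)z_t+x_{t+1}-\beta x_t .
\]
Since $0\le(\beta-\nu)/(1-\nu)<1$ and $r_t$ is regular, also $z_t=O(\sqrt{r_t})$ almost surely.

We know that $a_t\to0$ and $S_t\to\infty$. So there are consecutive blocks $I_k=[t_k,t_{k+1})$, $k\ge1$, with $1\le\sum_{t\in I_k}a_t\le2$. Put $n_k=t_{k+1}-t_k$. The variables
\[
N_k=\sum_{t\in I_k}a_t\zeta_t=z_{t_k}-z_{t_{k+1}}-\sum_{t\in I_k}a_tx_t
\]
are independent centered Gaussians. Their variances are at least $1/n_k$ by the Cauchy--Schwarz inequality, and $N_k^2=O(r_{t_k})$ almost surely. By the second Borel--Cantelli lemma, $\sum_k\Prob(N_k^2>Kr_{t_k})<\infty$ for some integer $K$. A standard Gaussian $Z$ satisfies $\Prob(Z^2>u)\ge ce^{-u}$ for all $u\ge0$ and some $c>0$. Therefore $\sum_k\exp(-Kn_kr_{t_k})<\infty$.

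Let $B_k=\sum_{t\in I_k}r_t$. If $n_k\le t_k$, then $n_kr_{t_k}\le CB_k$ by regularity. If $n_k>t_k$ and $k$ is large, then $B_k\ge C^{-1}t_kr_{t_k}\ge k^{(1-\rho)/2}$, because $t_k\ge k$. Hence $Q:=\sum_k\exp(-K'B_k)<\infty$ for some $K'>0$. Jensen's inequality gives
\[
\sum_{k\le J}B_k\ge\frac J{K'}\log\frac JQ\qquad\text{for all }J\ge1 .
\]
Let $J$ be the number of blocks completed before time $T$. Then $J\ge S_T/2-O(1)$, and the left side is at most $\sum_{t\le T}r_t=O(Tr_T)$. This proves part 3.

4. The proof uses a two-dimensional construction and is given in Appendix~\ref{app:cone}.
\end{proof}

\begin{remark}
If $\{\alpha_t\}$ is regular with exponent in $(0,1)$, then $S_T=\Theta(T\alpha_T)$ and $\log S_T=\Theta(\log T)$. Parts 1--3 then give the three conditions in \eqref{eq:three}. So Theorem~\ref{thm:upper} is exact for each individual regular step size, on the class of instances with bounded $X_*$.
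\end{remark}

\begin{remark}
Only part 1 uses noise whose law depends on $t$, and this dependence can be removed. Append a coordinate $v$ with objective $\lambda v^2/2$, exact gradients, and $v_1=1$. Then $v_t$ is a polynomial in $\lambda$ whose linear coefficient $-\sum_{j<t}\sum_{i\le j}c_{j-i}a_i$ is strictly decreasing in $t$. For all but countably many $\lambda\in(0,1)$ the values $v_t$ are therefore distinct, and $\pi_t$ is a function of $v_t$. Hence Theorem~\ref{thm:lower} also holds in the model $g_t=g(x_t;\xi_t)$ with i.i.d.\ $\xi_t$.
\end{remark}

\section{Exact attainable rates for SGD, SHB, and SNAG}

Fix one of the three methods and its momentum parameter. We say that a rate $\{r_t\}$ is \emph{attainable} on a class of instances if some positive deterministic step size sequence gives $f(x_t)-f^*=O(r_t)$ almost surely on every instance in the class.

\begin{theorem}\label{thm:main}
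Let $\gamma\in[0,1]$ and $q>1$, and let $\{r_t\}$ be a rate.
\begin{enumerate}
\item The rate is attainable on the instances with bounded $X_*$ if and only if
\begin{equation}\label{eq:test}
\sum_{t=1}^\infty\Big(t\,r_t^{\frac{2+\gamma}{1+\gamma}}\Big)^{-q}<\infty
\qquad\text{and}\qquad \sqrt{\frac{\log t}t}=O(r_t).
\end{equation}
\item It is attainable on all instances if and only if \eqref{eq:test} holds and
\begin{equation}\label{eq:test2}
\sum_{t=1}^\infty(t\,r_t)^{-2}<\infty .
\end{equation}
\end{enumerate}
In either case, any step size $\alpha_t=\Theta(1/(tr_t))$ attains the rate. If $\sqrt{\log t/t}=o(r_t)$, it gives $f(x_t)-f^*=o(r_t)$ almost surely.
\end{theorem}

\begin{proof}
Let $\rho$ be the exponent of $r_t$. If \eqref{eq:test} holds, then $\rho\le\rho_q<1$, so $\alpha_t=\Theta(1/(tr_t))$ is regular with exponent $1-\rho\in(0,1)$. For this step size, \eqref{eq:test} is \eqref{eq:three}, and \eqref{eq:test2} says that $\sum_t\alpha_t^2<\infty$. Sufficiency and the last two assertions follow from Theorem~\ref{thm:upper}.

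For necessity we use a weighted form of Hardy's inequality. If $k>1$, $0\le\mu<1-1/k$, and $b_t\ge0$, then
\begin{equation}\label{eq:hardy}
\sum_tb_t^k<\infty\quad\Longrightarrow\quad\sum_T\Big(\frac1T\sum_{t\le T}(T/t)^\mu b_t\Big)^k<\infty .
\end{equation}
Indeed, the inner average is at most $\int_0^1u^{-\mu}b_{\lceil uT\rceil}\,du$, and $\sum_Tb_{\lceil uT\rceil}^k\le(2/u)\sum_tb_t^k$. Since $\int_0^1u^{-\mu-1/k}du<\infty$, Minkowski's integral inequality gives \eqref{eq:hardy}.

1. Suppose the rate is attainable on the instances with bounded $X_*$. Put $b_t=a_t/s_t$. By Theorem~\ref{thm:lower}, $\sum_tb_t^q<\infty$ and $\rho\le\rho_q$. We can thus choose $\mu$ with $\rho/(1+\gamma)<\mu<1-1/q$. Part 2 of that theorem and \eqref{eq:regular} give, for large $T$,
\[
\frac1{Tr_Ts_T}\le\frac CT\sum_{t\le T}\frac{s_t}{s_T}\,b_t\le\frac{C'}T\sum_{t\le T}(T/t)^\mu b_t .
\]
The series in \eqref{eq:test} converges by \eqref{eq:hardy} with $k=q$. Parts 2 and 3, together with $\log(1/r_T)=\Theta(\log T)$, give $(\log T)/r_T=O(Tr_T)$. This is the second condition in \eqref{eq:test}.

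2. Suppose the rate is attainable on all instances. Then \eqref{eq:test} holds by the previous step. Put $b_t=a_t/(1+V_{t+1})$. We have
\[
\sum_tb_t^2\le\sum_t\Big(\frac1{1+V_t}-\frac1{1+V_{t+1}}\Big)\le1 .
\]
By part 4 of Theorem~\ref{thm:lower}, $1/r_T\le CS_T/(1+V_T)\le C\sum_{t<T}b_t$ for large $T$. Now \eqref{eq:hardy} with $k=2$ and $\mu=0$ gives \eqref{eq:test2}.
\end{proof}

\begin{corollary}\label{cor:logs}
On either class of instances, the largest exponent of an attainable rate is $\min\{\rho_q,1/2\}$.
\begin{enumerate}
\item If $\rho_q<1/2$, then $t^{-\rho_q}(\log t)^b$ is attainable, on either class, if and only if $b>\frac{1+\gamma}{(2+\gamma)q}$.
\item If $\rho_q\ge1/2$, that is, $\gamma q\ge2(1+\gamma)$, then $t^{-1/2}(\log t)^b$ is attainable on the instances with bounded $X_*$ if and only if $b\ge1/2$. It is attainable on all instances if and only if $b>1/2$.
\end{enumerate}
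\end{corollary}

\begin{proof}
The two conditions in \eqref{eq:test} force $\rho\le\rho_q$ and $\rho\le1/2$. In case 1, the series in \eqref{eq:test} has terms $t^{-1}(\log t)^{-bq(2+\gamma)/(1+\gamma)}$, and the other two conditions hold because $\rho_q<1/2$. In case 2, the second condition in \eqref{eq:test} says that $b\ge1/2$. Since $q\ge4$ in this case, the terms of the series in \eqref{eq:test} are then $O(t^{-1}(\log t)^{-3})$. Finally, \eqref{eq:test2} says that $b>1/2$.
\end{proof}

\begin{remark}
The necessity of the series condition in \eqref{eq:test} uses only the instances in parts 1 and 2 of Theorem~\ref{thm:lower}. For $\gamma=0$ these are Lipschitz and have uniformly bounded $q$-th moments. So the last row of Table~\ref{tab:results} is exact on that narrower class as well.
\end{remark}

\section{Conclusions}

We have characterized the regular almost sure last-iterate rates that SGD, SHB, and SNAG can attain on convex functions with deterministic step sizes. Each of the three conditions has its own cause. Single large gradients impose the series test in \eqref{eq:test}, Gaussian fluctuations impose the floor $\sqrt{\log t/t}$, and diffusion along an unbounded set of minimizers imposes \eqref{eq:test2}. For smooth functions, the gap in the exponent identified by \citet{liu2022} closes exactly when the noise has four moments. Our lower bounds fit the instance to the step size, so they do not determine the logarithmic factors for step sizes that adapt to the trajectory. That question remains open.

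\appendix

\section{Proof of Lemma~\ref{lem:bounded}}\label{app:bounded}

\begin{proof}
In both parts $a_t\to0$. The letter $C$ denotes deterministic constants independent of $t$. Fix $x_*\in X_*$ and put
\[
v_t=(1,\,z_t-x_*,\,e_t)\in\Real^{1+2d},\qquad R_t=\norm{v_t}\ge1,\qquad H_t=1+F(x_t).
\]
Let $\bar v_t=\E_tv_{t+1}=(1,\,z_t-x_*-a_tG_t,\,\beta e_t+\nu a_tG_t)$ and $h_t=v_{t+1}-\bar v_t$. Assumption~\ref{as:f} at $x_*$ with $G=0$ gives $H_t\le CR_t^2$. Assumption~\ref{as:g} gives $\norm{G_t}^2\le\sigma^2H_t$ and $\E_t\norm{h_t}^k\le Ca_t^kH_t^{k/2}$ for $1\le k\le q$. In particular, $\E R_t^q<\infty$ for each $t$, by induction.

By convexity, $\inner{G_t,z_t-x_*}\ge F(x_t)-\norm{G_t}\norm{e_t}$. Combining this with \eqref{eq:e} and Young's inequality gives
\begin{equation}\label{eq:drift}
\norm{\bar v_t}^2\le R_t^2-2a_tF(x_t)-\frac{1-\beta}2\norm{e_t}^2+Ca_t^2H_t .
\end{equation}
We also use the standard Taylor estimate, valid for $k>1$,
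\begin{equation}\label{eq:taylor}
\norm{v+h}^k\le\norm v^k+k\norm v^{k-2}\inner{v,h}+C_k\big(\norm h^k+\ind\{k>2\}\norm v^{k-2}\norm h^2\big).
\end{equation}

1. Let $k=\min\{q,2\}$. By \eqref{eq:drift}, \eqref{eq:taylor}, and $\E_th_t=0$,
\[
\E_tR_{t+1}^k\le\norm{\bar v_t}^k+Ca_t^kR_t^k\le(1+Ca_t^k)R_t^k .
\]
Proposition~\ref{prop:mart} shows that $R_t$ converges almost surely.

2. By part 1 we may assume $q>2$. Since $f$ is convex and $X_*$ is bounded, the set $\{F\le2\}$ is bounded. Choose $R>1$ so that $R_t\ge R-1$ forces $F(x_t)\ge2$ or $\norm{e_t}\ge1$. For $t$ beyond a deterministic time, \eqref{eq:drift} then has two consequences. If $R_t<R-1$, then $\norm{\bar v_t}\le R$. If $R_t\ge R-1$, then $\norm{\bar v_t}^2\le R_t^2-a_tH_t$, and hence $\norm{\bar v_t}\le R_t-a_tH_t/(2R_t)$. With $D_t=(R_t-R)_+$ and $\bar D_t=(\norm{\bar v_t}-R)_+$, both cases give
\[
\bar D_t^q+\frac{a_tH_t}{2R_t}\bar D_t^{q-1}\le D_t^q .
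\]
Let $P$ be the projection onto the ball of radius $R$ about the origin. Then $D_{t+1}\le\norm{\bar v_t-P\bar v_t+h_t}$ and $\norm{\bar v_t-P\bar v_t}=\bar D_t$. By \eqref{eq:taylor} with $k=q$,
\[
\E_tD_{t+1}^q\le D_t^q+a_tH_t\bar D_t^{q-2}\Big(Ca_t-\frac{\bar D_t}{2R_t}\Big)+Ca_t^qR_t^q .
\]
The middle term is positive only if $\bar D_t\le2Ca_tR_t$, and then it is at most a constant times $a_t^qR_t^q$. Since $R_t^q\le C(1+D_t^q)$, we obtain
\[
\E_t[1+D_{t+1}^q]\le(1+Ca_t^q)(1+D_t^q).
\]
By Proposition~\ref{prop:mart}, $D_t$ is almost surely bounded.
\end{proof}

\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

\begin{proof}
Put $u_t=z_t-y_t$ and $\theta=a_t/\tau_t\in(0,1)$. Then $\tau_{t+1}=(1-\theta)\tau_t$ and $u_{t+1}=(1-\theta)u_t-a_tg_t$. Expanding the square gives
\begin{equation}\label{eq:B1}
\frac{\norm{u_{t+1}}^2}{2\tau_{t+1}}=\frac{\norm{u_t}^2}{2\tau_t}-\frac{a_t}2\norm{w_t}^2-a_t\inner{g_t,w_t}+\frac{a_t^2\norm{g_t}^2}{2\tau_{t+1}} .
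\end{equation}
Bound $f(z_t)$ from above by Assumption~\ref{as:f} at $x_t$, and $f(y_t)$ from below by the subgradient inequality at $x_t$. Since $\norm{e_t}^{1+\gamma}\le\norm{e_t}+\norm{e_t}^2$, we get
\[
f(z_t)-f(y_t)\le\inner{G_t,u_t}+L\norm{e_t}+2L\norm{e_t}^2 .
\]
We have $a_tL\norm{e_t}\le\frac{1-\beta}8\norm{e_t}^2+\frac{2L^2a_t^2}{1-\beta}$ and $2a_tL\le\frac{1-\beta}8$. As $y_{t+1}=(1-\theta)y_t+\theta z_t$, convexity yields
\begin{equation}\label{eq:B2}
F(y_{t+1})\le F(y_t)+a_t\inner{G_t,w_t}+\frac{(1-\beta)\norm{e_t}^2}{4\tau_t}+\frac{2L^2a_t^2}{(1-\beta)\tau_t}.
\end{equation}
The bound on $a_t$ also gives $\tau_t/\tau_{t+1}\le1+(1-\beta)/2$. By \eqref{eq:e},
\begin{equation}\label{eq:B3}
\frac{\norm{e_{t+1}}^2}{2\tau_{t+1}}\le\frac{(1+\beta)\norm{e_t}^2}{4\tau_t}+\frac{a_t^2\norm{g_t}^2}{2(1-\beta)\tau_{t+1}} .
\end{equation}
Adding \eqref{eq:B1}--\eqref{eq:B3} and using $\tau_t\le2\tau_{t+1}$ proves \eqref{eq:energy}.

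Now let $\Phi_T\le\ell$ and $h=x_T-y_T=u_T+e_T$. Then $F(y_T)\le\ell$ and $\norm h^2\le4\tau_T\ell=4s^2$. Apply Assumption~\ref{as:f} at $y_T$ to the two points $y_T\pm h$, with the same subgradient, and add. Since $F(y_T-h)\ge0$ and $s^2\le s^{1+\gamma}=\ell$,
\[
F(x_T)\le2F(y_T)+2L\big((2s)^{1+\gamma}+4s^2\big)\le(2+16L)\ell. \qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

\begin{proof}
By regularity there is $c\in(0,1]$ with $ca_T\le a_t\le a_T/c$ whenever $T/2\le t\le T$. Set
\[
C_0=2c^{-3},\qquad\bar\sigma^2=\sigma^2(1+M),\qquad\delta=\frac{1-p}5,\qquad m=\lceil2/\delta\rceil,
\]
and choose
\[
K=64\kappa C_0(1+\bar\sigma^2),\qquad\eps=\min\Big\{\frac c6,\ \frac1{4m(2+\kappa)}\Big\}.
\]
Below, $T$ exceeds a deterministic threshold, $\ell=\ell_T$, and sums run over $n\le t<T$. We use the notation of Lemma~\ref{lem:energy}. That lemma applies because $a_T\to0$ and $\tau_T\ge\ell\ge Ka_T\log T$. From $\tau_t\ge ca_T(T-t)$ we get
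\begin{equation}\label{eq:harmonic}
\sum_t\frac{a_t^2}{\tau_t}\le C_0a_T\log T\le\frac{C_0\ell}K .
\end{equation}
Define
\[
\chi_t=\ind\{F(x_t)\le M,\ \Phi_t\le\ell\},\qquad J_t=\chi_t\,\frac{a_t\norm{g_t}}{\sqrt{\ell\tau_t}}=\chi_t\,\frac{a_t\norm{g_t}}s\sqrt{\frac{\tau_T}{\tau_t}} .
\]
The variables $\chi_t$ and $w_t$ are $\mathcal F_t$-measurable. When $\chi_t=1$,
\begin{equation}\label{eq:w}
\norm{w_t}^2\le\frac{2\ell}{\tau_t},\qquad a_t\norm{g_t}\norm{w_t}\le\sqrt2\,\ell J_t,\qquad\frac{a_t^2\norm{g_t}^2}{\tau_t}=\ell J_t^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: large increments.}
Since $q>1$ and $\tau_T\le\min\{1,\tau_t\}$, we have $(\tau_T/\tau_t)^{q/2}\le\tau_t^{-1/2}$. Assumption~\ref{as:g} and \eqref{eq:levels} give, almost surely,
\begin{equation}\label{eq:Q}
\sum_t\E_tJ_t^q\le\frac CT\sum_{j=1}^T(a_Tj)^{-1/2}\le2C(Ta_T)^{-1/2}\le T^{-2\delta},
\end{equation}
where $C$ is deterministic and we used $Ta_T=T^{1-p+o(1)}$. Let $\eta=T^{-\delta/q}$. Then
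\begin{equation}\label{eq:tails}
\sum_t\Prob_t(J_t>\eta)\le T^{-\delta},\qquad\sum_t\E_t\big[J_t\ind\{J_t>\eta\}\big]\le T^{-\delta}.
\end{equation}
Call $t$ large if $J_t>\eta$. By the first bound, a large index exists with probability at most $T^{-\delta}$. Given the history up to and including the $j$-th large index, another one occurs with conditional probability at most $T^{-\delta}$. So, except on an event of probability at most $T^{-\delta m}\le T^{-2}$, there are fewer than $m$ large indices.

\medskip\noindent\textbf{Step 2: small increments.}
Let $\hat g_t=\chi_tg_t\ind\{J_t\le\eta\}$ and $\lambda=16(\log T)/\ell$, and define
\[
U_t=-a_t\inner{\hat g_t-\E_t\hat g_t,w_t}+\frac{\kappa a_t^2\norm{\hat g_t}^2}{\tau_t},\qquad
b_t=\E_t\big[J_t^2\ind\{J_t\le\eta\}\big]=\frac{a_t^2\,\E_t\norm{\hat g_t}^2}{\ell\tau_t}.
\]
By \eqref{eq:w}, $|\lambda U_t|\le16(2\sqrt2\,\eta+\kappa\eta^2)\log T\le1$. Also
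\[
\E_tU_t=\kappa\ell b_t,\qquad \E_tU_t^2\le2a_t^2\norm{w_t}^2\E_t\norm{\hat g_t}^2+2\kappa^2\ell^2\eta^2b_t .
\]
Using $e^u\le1+u+u^2$ for $|u|\le1$, and $2\lambda\kappa\ell\eta^2\le1$, we obtain
\begin{equation}\label{eq:mgf}
\log\E_te^{\lambda U_t}\le2\lambda\kappa\ell b_t+2\lambda^2a_t^2\norm{w_t}^2\E_t\norm{\hat g_t}^2 .
\end{equation}
Put $Z_t=U_t-\frac12\chi_ta_t\norm{w_t}^2$ and $\Lambda_t=(\log\E_te^{\lambda Z_t})_+$. We claim that $\sum_t\Lambda_t\le\log T$ almost surely.

If $q\ge2$, then $\E_t\norm{\hat g_t}^2\le\chi_t\bar\sigma^2$ and $4\lambda a_t\bar\sigma^2\le64\bar\sigma^2/(cK)\le1$. So the last term of \eqref{eq:mgf} is at most $\frac\lambda2\chi_ta_t\norm{w_t}^2$. By \eqref{eq:harmonic},
\[
\sum_t\Lambda_t\le32\kappa\log T\sum_tb_t\le\frac{32\kappa\bar\sigma^2C_0}K\log T\le\log T .
\]
If $q<2$, then $b_t\le\E_tJ_t^q$, and \eqref{eq:w} gives $a_t^2\norm{w_t}^2\E_t\norm{\hat g_t}^2\le2\ell^2b_t$. By \eqref{eq:Q},
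\[
\sum_t\Lambda_t\le(32\kappa\log T+1024\log^2T)\,T^{-2\delta}\le\log T .
\]
This proves the claim.

The process $\exp\sum_{i=n}^{t-1}(\lambda Z_i-\Lambda_i)$, $n\le t\le T$, is a nonnegative supermartingale that starts at $1$. By Proposition~\ref{prop:mart}, except on an event of probability at most $T^{-2}$,
\begin{equation}\label{eq:small}
\max_{n\le t\le T}\sum_{i=n}^{t-1}Z_i\le\frac{3\log T}\lambda\le\frac\ell4 .
\end{equation}

\medskip\noindent\textbf{Step 3: induction.}
When $\chi_t=1$, splitting $g_t=\hat g_t+(g_t-\hat g_t)$ in \eqref{eq:energy} and using \eqref{eq:w} gives
\begin{equation}\label{eq:split}
\Phi_{t+1}-\Phi_t\le Z_t+\ell\big(\sqrt2J_t+\kappa J_t^2\big)\ind\{J_t>\eta\}
+\sqrt2\,\ell\,\E_t\big[J_t\ind\{J_t>\eta\}\big]+\frac{\kappa a_t^2}{\tau_t}.
\end{equation}
Suppose that \eqref{eq:good} holds and that neither exceptional event occurs. Since $\tau_n\ge ca_TT/3$, we have $\Phi_n\le3\eps\ell/(2c)\le\ell/4$. Suppose that $\Phi_n,\dots,\Phi_t\le\ell$ for some $t<T$. Then $\chi_n=\dots=\chi_t=1$, and we may sum \eqref{eq:split} from $n$ to $t$.

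The first term contributes at most $\ell/4$, by \eqref{eq:small}. Every $J_i$ is at most $\eps$ by \eqref{eq:good}, so the second term contributes at most $m\eps(2+\kappa)\ell\le\ell/4$. By \eqref{eq:tails} and \eqref{eq:harmonic}, the last two terms contribute at most $(\sqrt2\,T^{-\delta}+\kappa C_0/K)\ell\le\ell/4$. Hence $\Phi_{t+1}\le\ell$.

By induction $\Phi_T\le\ell$, and Lemma~\ref{lem:energy} gives $F(x_T)\le(2+16L)\ell$. The asserted implication therefore fails at time $T$ with probability at most $2T^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}, part 4}\label{app:cone}

\begin{proof}
Suppose the conclusion fails. By part 2, $r_TS_T$ is bounded away from zero for large $T$. So there is an infinite set $\mathcal T$ of times along which $V_T/(r_TS_T)\to\infty$ and $V_T\to\infty$. With $\bar a=\max_ta_t$, we have $\sqrt{V_T}\le S_T$ and $V_T\le\bar aS_T$. In particular $\sqrt{V_T}/S_T\to0$ along $\mathcal T$.

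Write points of $\Real^2$ as $x=(x',x'')$. With $\psi$ from \eqref{eq:psi}, let
\[
f(x)=\sum_{j\ge1}\eps_j\big[\psi(x'-\delta_jx'')+\psi(-x'-\delta_jx'')\big],
\]
where $\eps_0=\delta_0=1$, $0<\eps_j\le\eps_{j-1}/2$, and $0<\delta_j\le\delta_{j-1}$. The $j$-th term and its gradient vanish on the cone $|x'|\le\delta_jx''$. For any such parameters, $f$ is convex and smooth, $f^*=f(0)=0$, $\norm{\nabla f}\le3$, and $\partial f/\partial x''\le0$. Take $x_1=0$ and $g_t=\nabla f(x_t)+\zeta_t$, with independent standard Gaussian vectors $\zeta_t$. This is an instance for every $\gamma$ and $q$.

We choose $T_k$, $\eps_k$, and $\delta_k$ recursively so that, whatever the later choices are,
\begin{equation}\label{eq:stage}
\Prob\big(f(x_{T_k})\ge kr_{T_k}\big)\ge0.1 .
\end{equation}
Then infinitely many of these events occur with probability at least $0.1$, which contradicts the hypothesis.

\medskip\noindent\textbf{Choice of parameters.}
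The process $W_t=-\sum_{i<t}a_i\zeta_i$ has the law of $B(V_t)$, where $B$ is a standard planar Brownian motion. At stage $k$, put $\delta=\delta_{k-1}$ and choose $\eta\in(0,1/4)$ with
\[
\Prob\Big(\sup_{1-2\eta\le u\le1}\norm{B(u)-B(1)}>\delta/16\Big)\le0.01 .
\]
Put $\omega=\min\{\delta/16,\sqrt\eta/400\}$. Let $T=T_k\in\mathcal T$ be larger than the earlier times, and large enough for the requirements below. Write $V=V_T$ and set
\[
\eps_k=\frac{\omega\sqrt V}{2S_T},\qquad\delta_k=\frac{\omega\sqrt V}{14S_T}.
\]
Then $\delta_k\le\delta$, and $\eps_k\le\eps_{k-1}/2$ for large $T$. For large $T$ there is also $m<T$ with $\eta V\le V-V_m\le2\eta V$. The terms of $f$ with $j\ge k$ contribute at most $2\eps_k$ to $|\partial f/\partial x'|$. Over any time interval before $T$, they therefore move $z'_t$ by at most $2\eps_kS_T=\omega\sqrt V$.

\medskip\noindent\textbf{A favorable event.}
Let $E$ be the event that the following all hold:
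\begin{enumerate}
\item[(a)] $\sqrt V\le W_T''\le3\sqrt V$;
\item[(b)] $\norm{W_t-W_T}\le\delta\sqrt V/16$ for $m\le t\le T$;
\item[(c)] $a_t\norm{g_t}\le(1-\beta)\omega\sqrt V$ for all $t<T$;
\item[(d)] $|z_m'+W_T'-W_m'|\ge4\omega\sqrt V$.
\end{enumerate}
Condition (a) has probability greater than $0.15$, and (b) fails with probability at most $0.01$. Since $\norm{g_t}\le3+\norm{\zeta_t}$, Markov's inequality bounds the failure probability of (c) by $C\sum_{t<T}a_t^4/(\omega^4V^2)\le C\bar a^2/(\omega^4V)$, with $C$ depending only on $\beta$. This is at most $0.01$ for large $T$. The increment $W_T'-W_m'$ is independent of $z_m'$ and is Gaussian with variance at least $\eta V$. So (d) fails with probability at most $8\omega/\sqrt{2\pi\eta}\le0.01$. Thus $\Prob(E)\ge0.1$, and none of these estimates depends on later stages.

\medskip\noindent\textbf{Claim: on $E$ we have $|x_T'|>\omega\sqrt V$.}
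By (c) and \eqref{eq:ze}, $\norm{e_t}\le\omega\sqrt V$ for $t\le T$. Since $\partial f/\partial x''\le0$, we have $z_t''\ge W_t''$. Together with (a) and (b), this gives $x_t''\ge\sqrt V/2$ for $m\le t\le T$. For such $t$, the terms with $j<k$ therefore have zero gradient at $x_t$ whenever $|x_t'|\le\delta\sqrt V/2$.

Suppose $|x_T'|\le\omega\sqrt V$, so that $|z_T'|\le2\omega\sqrt V$. We show by backward induction that $|x_t'|\le\delta\sqrt V/2$ for $m\le t<T$. If this holds at the times $t+1,\dots,T-1$, then only the noise and the terms with $j\ge k$ act at those times. Hence
\[
|z_{t+1}'|\le|z_T'|+|W_T'-W_{t+1}'|+\omega\sqrt V\le(3\omega+\delta/16)\sqrt V,
\]
and
\[
|x_t'|\le|z_{t+1}'|+a_t\norm{g_t}+\norm{e_t}\le(5\omega+\delta/16)\sqrt V\le\delta\sqrt V/2 .
\]
This completes the induction. The terms with $j<k$ are thus inactive on all of $[m,T)$, and
\[
|z_m'+W_T'-W_m'|\le|z_T'|+\omega\sqrt V\le3\omega\sqrt V .
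\]
This contradicts (d) and proves the claim.

\medskip
On $E$ we also have $x_T''\le W_T''+3S_T+\norm{e_T}\le7S_T$. By the claim, $|x_T'|-\delta_kx_T''\ge\omega\sqrt V/2$, which is at least $1$ for large $T$. Since $\psi(u)\ge u/2$ for $u\ge1$,
\[
f(x_T)\ge\frac{\eps_k\omega\sqrt V}4=\frac{\omega^2V_T}{8S_T}.
\]
The number $\omega$ was fixed before $T$, so the right side exceeds $kr_T$ for all large $T\in\mathcal T$. This proves \eqref{eq:stage}.
\end{proof}

\end{document}
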